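# The Price of Relative Instability in Tuning the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing a penalty by cross-validation (CV) means comparing nearly identical fits, and Bayle, Janson and Mackey found that such comparisons are relatively unstable for the Lasso. We show that this instability determines the accuracy of the tuned estimator. In sparse isotropic Gaussian regression with $p\ge N$ features and $s$ strong signals, we find the exact order of the regret of $k$-fold CV for every $k$ from $2$ to the sample size $N$. Once the penalty is rescaled for the training size, this order increases with $k$, so leave-one-out is the worst choice. For fixed $s$, leave-one-out is not even asymptotically efficient: its loss divided by that of the best Lasso fit converges in law to $1+2T/s$, where $T$ is the time at which a Brownian motion with drift $-1$ peaks. Ordinary CV is then efficient if and only if $k\to\infty$ and $k=o(\log p)$. For $s\gg\log p$, its optimal number of folds has order $(s^2\log^3p)^{1/5}$.

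## 1 Introduction

Anyone who tunes a model by cross-validation must choose the number of folds. Classical theory favors many. Training-size bias falls as $k$ grows (Burman, 1989; Arlot, 2008), and in least-squares density estimation the variance falls too (Arlot and Lerasle, 2016). For nested linear models, under regularity conditions, leave-one-out is asymptotically efficient whenever the best risk is much larger than $1/N$ (Li, 1987).

Bayle et al. (2025) give a reason to doubt that this picture extends to the Lasso. A single Lasso fit is stable, but the comparison of two fits with nearby penalties is unstable relative to its own size, and CV confidence intervals for it undercover. Tuning consists entirely of such comparisons. We ask whether their instability also damages the model that CV selects, and by how much.

**Our contributions.** Theorem 3.1 gives the exact order of the regret of the cross-validated Lasso for every number of folds. Up to a saturation point, it equals the factor by which dependence between folds inflates the variance of neighboring comparisons. Theorem 3.2 gives the limit laws beyond that point and shows that leave-one-out loses a random constant factor at fixed sparsity. Theorem 3.3 determines how many folds ordinary CV should use. Section 4 explains the mechanism.

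**Related work.** Homrighausen and McDonald (2014) prove risk consistency of the leave-one-out Lasso in low dimension. Chetverikov et al. (2021) obtain optimal rates up to logarithmic factors for fixed $k$, under much weaker assumptions than ours. When $p/N$ is constant, Miolane and Montanari (2021) show that CV is nearly optimal for large fixed $k$, and arXiv:2612.48699 studies the shift between the $k$-fold and oracle penalties. To our knowledge, no earlier result gives the order of the Lasso's regret as a function of $k$ or proves that it can have too many folds.

The link between stability and CV variance is developed by Kumar et al. (2013), Austern and Zhou (2020) and Bayle et al. (2020). Fava (2026) and Pintelas (2027) study non-negligible dependence between folds. The latter finds a variance inflation growing with $k$ for quantile regression. These works concern assessment rather than tuning.

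Breiman and Spector (1992) and Breiman (1996) saw in simulations that leave-one-out can tune unstable procedures worse than five or ten folds. Donoho and Johnstone (1995) noted that Stein's unbiased risk estimate (SURE) is too noisy for choosing a threshold under extreme sparsity. Its fluctuations are studied further by Tibshirani and Rosset (2019) and Bellec and Zhang (2021), and Deledalle et al. (2014) smooth it in order to estimate its slope. Our argmin analysis follows Kim and Pollard (1990).

**Notation.** Limits are taken as $N\to\infty$, and $p,s,k,\beta^\star$ may depend on $N$. We write $a\lesssim b$ for $a=O(b)$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\sim b$ for $a/b\to1$. Soft-thresholding is $\eta_t(x)=\operatorname{sign}(x)(|x|-t)_+$. The variable $\zeta$ is standard normal, and $\mathbb B$ is a two-sided standard Brownian motion.

## 2 Preliminaries

We use the model of Bayle et al. (2025), now in high dimension. There are $N$ i.i.d. observations
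$$Y_i=X_i^\top\beta^\star+\varepsilon_i,\qquad X_i\sim\mathcal N(0,I_p),\qquad \varepsilon_i\sim\mathcal N(0,\tau^2),$$
with $\varepsilon_i$ independent of $X_i$. The support $\mathcal S$ of $\beta^\star$ has size $s\ge1$. Throughout we assume, for a sufficiently small absolute constant $c_0>0$, that
$$p\ge N,\qquad s\log p\le N^{c_0},\qquad \min_{a\in\mathcal S}|\beta^\star_a|\ge50\tau\sqrt{\log p/N}.\tag{1}$$

The Lasso trained on $B\subseteq[N]$ is
$$\hat\beta_B(\lambda)=\arg\min_\beta\ \tfrac1{2|B|}\|Y_B-X_B\beta\|_2^2+\lambda\|\beta\|_1 .$$
Almost surely it is unique and has at most $|B|$ nonzero entries (Tibshirani, 2013). The test error of a vector $\beta$ is $\tau^2+\|\beta-\beta^\star\|_2^2$.

**Definition 2.1 (Regret and efficiency).** Let
$$\mathrm{Loss}(\lambda)=\tfrac N{\tau^2}\|\hat\beta_{[N]}(\lambda)-\beta^\star\|_2^2,\qquad \mathrm{Reg}(\lambda)=\mathrm{Loss}(\lambda)-\inf_{\lambda'>0}\mathrm{Loss}(\lambda').$$
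A data-dependent penalty $\lambda$ is *efficient* if $\mathrm{Loss}(\lambda)/\inf\mathrm{Loss}\to1$ in probability.

One unit of regret is the cost of estimating one coefficient by least squares.

**Definition 2.2 (Exact order).** A sequence $R_N\ge0$ has *exact order* $a_N\ge1$ if $R_N=O_P(a_N)$ and $\liminf\mathbb P(1+R_N\ge\epsilon_Na_N)\ge1/2$ for every sequence $\epsilon_N\to0$.

We say that a fit on $B$ has *level* $t$ if its penalty is $\tau t/\sqrt{|B|}$. With $p'=p-s$, define
$$m(t)=p'\,\mathbb P(|\zeta|>t),\qquad \ell(t)=p'\,\mathbb E\,\eta_t(\zeta)^2,\qquad r(t)=st^2+\ell(t).$$
These describe the number of false positives at level $t$, the loss they cause, and the part of the risk that depends on $t$. Let $t_*$ minimize the strictly convex function $r$, and put
$$L=t_*^2\sim2\log(p/s),\qquad d(t)=r(t)-r(t_*).$$
Let $M=N^{10c_0}$, define $t_0$ by $m(t_0)=M$, and set $t_1=20\sqrt{\log p}$.

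**Lemma 2.3 (Loss along the Lasso path).** We have $\inf\mathrm{Loss}=(1+o_P(1))sL$. Uniformly in $u\in[t_0,t_1]$,
$$\mathrm{Reg}(\tau u/\sqrt N)=(1+o_P(1))\,d(u)+o_P(1).$$

The proof is in Appendix B.

Let $k\ge2$ divide $N$. Split $[N]$ into equal folds $B'_1,\dots,B'_k$. The training sets $B_j=[N]\setminus B'_j$ have size $n=N/\kappa$, where $\kappa=k/(k-1)$. Let $\hat\lambda$ be any minimizer over a candidate set $\Lambda$ of
$$\mathrm{CV}(\lambda)=\sum_{j=1}^k\sum_{i\in B'_j}\big(Y_i-X_i^\top\hat\beta_{B_j}(\lambda)\big)^2 .$$
Here $\Lambda$ is any closed subset of $[\lambda_0,\infty)$ that comes within $\tau N^{-2}$ of every point of $[\lambda_0,\tau]$, where $\lambda_0=\tau t_0/\sqrt n$. The search thus extends to models with about $M\ge(s\log p)^{10}$ variables. Proposition 5.1 treats smaller penalties.

The *standard rule* refits on all the data at $\hat\lambda$. The *rescaled rule* refits at $\tilde\lambda=\hat\lambda/\sqrt\kappa$, which keeps the level unchanged.

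## 3 Main Results

Define the *instability factor* and the *critical number of folds* by
$$V_k=1+\sqrt{kL}\,\exp\Big(-\frac L{4k-6}\Big),\qquad k_c=L+(s^2L)^{1/3}.$$

**Theorem 3.1 (Regret of the cross-validated Lasso).** Assume (1). For every sequence $2\le k\le N$, the regret $\mathrm{Reg}(\tilde\lambda)$ has exact order
$$\rho_k=\min\{V_k,\ L+(sL^2)^{1/3}\}.$$

The proof is in Appendix E. The order $\rho_k$ is nondecreasing in $k$, with the following main ranges.

| Number of folds | Order of regret |
|---|---|
| $k\le L/(4\log L)$ | $1$ |
| $L\le k\le k_c$ | $\sqrt{k\log p}$ |
| $k\ge k_c$, including leave-one-out | $\log p+(s\log^2p)^{1/3}$ |

So two folds bring the test error within $O_P(\tau^2/N)$ of the best Lasso fit, while the regret of leave-one-out diverges. The next result identifies its law. Let
$$T=\arg\max_{z\ge0}\{\mathbb B(z)-z\},\qquad W=\arg\max_{z\in\mathbb R}\{\mathbb B(z)-z^2\}.$$

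**Theorem 3.2 (Limit laws for many folds).** Assume (1) and $k/k_c\to\infty$, as holds for leave-one-out. Let $\lambda$ be either $\hat\lambda$ or $\tilde\lambda$.

(a) If $s=o(\log p)$, then $\mathrm{Reg}(\lambda)/L\xrightarrow{d}2T$ and $\|\hat\beta_{[N]}(\lambda)\|_0/L^2\xrightarrow{d}T$. In particular, for fixed $s$,
$$\frac{\|\hat\beta_{[N]}(\lambda)-\beta^\star\|_2^2}{\inf_{\lambda'>0}\|\hat\beta_{[N]}(\lambda')-\beta^\star\|_2^2}\ \xrightarrow{d}\ 1+\frac{2T}s .$$

(b) If $s/\log p\to\infty$, then $\mathrm{Reg}(\lambda)/(16sL^2)^{1/3}\xrightarrow{d}W^2$.

The proof is in Appendix F. It is classical that $T>0$ almost surely and $\mathbb ET=1/2$. In the limit law for fixed $s$, leave-one-out therefore pays on average for $s+1$ variables in place of $s$. It also selects about $4T\log^2p$ noise variables. This happens even though the best excess test error is much larger than $1/N$.

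Under the standard rule, instability must be balanced against training-size bias.

**Theorem 3.3 (The right number of folds).** Assume (1).

(a) If $s$ is bounded, then $\hat\lambda$ is efficient if and only if $k\to\infty$ and $k=o(\log p)$.

(b) If $s/\log p\to\infty$, then $\mathrm{Reg}(\hat\lambda)$ has exact order
$$\rho_k+s\min\{L/k,\ L^2/k^2\}.$$
This order is smallest exactly when $k\asymp(s^2\log^3p)^{1/5}$, and it is then $(s\log^4p)^{1/5}$.

The proof is in Appendix G. In case (b), leave-one-out is worse than the best $k$ by the diverging factor $(s/\log p)^{2/15}$.

## 4 Importance of Relative Stability for Tuning

The proofs replace the CV curve by a sum of independent processes, one for each noise variable $a\notin\mathcal S$.

- If $k\le N^{1/4}$, let $G_{ja}$ be i.i.d. $\mathcal N(0,1/(k-1))$. Put $U_{ja}=\sum_{i\ne j}G_{ia}$ and $\xi_a(t)=\sum_jG_{ja}\eta_t(U_{ja})$.
- If $k>N^{1/4}$, let $Z_a$ be i.i.d. standard normal. Put $U_{ja}=Z_a$ and $\xi_a(t)=Z_a\eta_t(Z_a)-\mathbf 1\{|Z_a|>t\}$.

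In both cases $U_{ja}$ is standard normal and $\mathbb E\xi_a(t)=0$. Define
$$A(t)=\sum_{a\notin\mathcal S}\frac1k\sum_j\eta_t(U_{ja})^2,\qquad \Xi(t)=\sum_{a\notin\mathcal S}\xi_a(t),\qquad \mathcal C(t)=\kappa\{st^2+A(t)\}-2\Xi(t).$$

**Lemma 4.1 (Gaussian surrogate for the CV curve).** These variables can be defined on the same space as the data so that, with probability tending to one, $\hat t=\sqrt n\,\hat\lambda/\tau$ satisfies
$$\hat t\in[t_0,t_1/2]\qquad\text{and}\qquad \mathcal C(\hat t)\le\inf_{[t_0,t_1]}\mathcal C+10 .$$

For $I=(t,t']\subseteq[t_0,t_1]$, write $f_I=\eta_t-\eta_{t'}$ and $\Xi(I)=\Xi(t)-\Xi(t')$. Then $-2\Xi(I)$ is the validation noise in the comparison of levels $t$ and $t'$. We drop the index $a$ when discussing a single variable.

**Lemma 4.2 (Variance of a comparison).** For $k\le N^{1/4}$,
$$\operatorname{Var}\Xi(I)=\kappa p'\,\mathbb Ef_I(U_1)^2+\kappa p'\,\mathbb P(|U_1|\in I,\ |U_2|\in I).\tag{2}$$
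As $t'\downarrow t$, the ratio of this variance to its first term tends to a limit
$$V(t)\asymp1+t\sqrt k\,e^{-t^2/(4k-6)}.\tag{3}$$

The lemmas are proved in Appendices C and D. Identity (2) is a Gaussian form of the covariance formula of Kumar et al. (2013).

The first term of (2) is the variance that independent folds would give, and it is all that survives in a relatively stable comparison. The second term counts the variables that enter the model between $t'$ and $t$ in two folds at once. By (3), $V_k$ is the order of the resulting inflation at the best level. At $k=N$ it grows like $\sqrt N$ up to a logarithm, which is the instability rate found by Bayle et al. (2025) in fixed dimension.

Near $t_*$, an excess risk $D$ competes with noise of size $\sqrt{V_kD}$, so CV cannot resolve differences below $D\asymp V_k$. Once $k\gg k_c$, a variable enters all folds at nearly the same level. The CV curve then looks Brownian, and further folds have no effect on the limit.

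## 5 Conclusions and Future Work

For the Lasso, relative instability has a cost in prediction as well as in inference. This cost limits the useful number of folds even when computation is free. The last result shows that the failure of many folds is not caused by the floor $\lambda_0$.

**Proposition 5.1 (Smaller penalties).** Add to $\Lambda$ at most $p^3$ deterministic candidates in $(0,\lambda_0)$. The following hold with probability tending to one.

(a) If $k\le N^{2c_0}$, no added candidate is selected. All the theorems then hold unchanged.

(b) If $k>N^{2c_0}$, every added candidate has regret at least $N^{7c_0}$ under either rule. All the lower bounds therefore persist.

The proof is in Appendix H. Part (a) covers the efficient and optimal choices of $k$ in Theorem 3.3.

The analysis has limits. It assumes an isotropic Gaussian design, strong signals and a small, unoptimized sparsity exponent. With weak signals, rescaling need not remove the training-size bias, so two folds should not be read as a general recommendation. For $k>N^{2c_0}$, the upper bounds use the floor $\lambda_0$. Convergence may be slow, and we report no experiments. Correlated designs and sparsity proportional to $N$ remain open.

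## A Additional Notation and Gaussian Tail Estimates

By scaling, take $\tau=1$. We write $\tilde O(x)$ for $O(M^Cx)$, where $C$ is an absolute constant not depending on $c_0$. This absorbs powers of $s$ and $\log p$. We choose $c_0$ so small that each of the finitely many terms $\tilde O(N^{-1/8})$ below is $o(1/\log p)$.

Uniformly on $[t_0,t_1]$, Mills' ratio gives
$$t^2\asymp L\asymp\log p,\qquad m'\sim-tm,\qquad \ell\sim2m/t^2,\qquad \ell'\sim-t\ell .$$
Also $\ell''=2m$, and $e^{t^2/2}\ell(t)\propto\int_0^\infty x^2e^{-tx-x^2/2}dx$ is decreasing. For $I=(t,t']$, put $h=\min\{t'-t,1/t\}$ and $m(I)=m(t)-m(t')$. Then, for fixed $q\ge1$,
$$m(I)\asymp th\,m(t)\asymp L\{\ell(t)-\ell(t')\},\qquad p'\,\mathbb E|f_I(\zeta)|^q\asymp h^qm(t).\tag{4}$$

Let $g=-\ell'/t$ and $\ell_*=\ell(t_*)$. We have $g\sim\ell$, $g'\sim-tg$ and $g(t_*)=2s$. Hence $\ell_*\sim2s$ and $m(t_*)\sim sL$. Moreover, uniformly,
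$$\frac{dr}{d\ell}=1-\frac{g(t_*)}{g(t)}\sim1-\frac{\ell_*}{\ell(t)}.$$
For $\ell/\ell_*\in[1/2,2]$ this follows by comparing logarithmic derivatives, and elsewhere it follows from $g\sim\ell$. Integrating,
$$d(t)\sim\ell(t)-\ell_*-\ell_*\log\{\ell(t)/\ell_*\}.\tag{5}$$
With $y=t^2-L\sim-2\log(\ell/\ell_*)$, this yields
$$d\gtrsim(\sqrt\ell-\sqrt{\ell_*})^2,\qquad d\gtrsim s\min\{y^2,|y|\}.\tag{6}$$
The first bound is two-sided for $t\le t_*$, and the second is two-sided for $y\ge-1$.

Let $J_D=\{t\in[t_0,t_1]:d(t)\le D\}$ and $\omega(D)=\sqrt{D(s+D)}$. Since $|(\sqrt\ell)'|\asymp\sqrt m$, (4) and (6) give
$$\int_{J_D}\sqrt{m(t)}\,dt\lesssim\sqrt D,\qquad m(J_D)\lesssim L\,\omega(D),\qquad \sup_{J_D}\ell\lesssim s+D.\tag{7}$$

Finally, let $\bar A=A-\ell$, for either definition of $A$. Independence across $a$ and Jensen's inequality give $\mathbb E\bar A'(t)^2\le4\ell(t)$. By (7), $\mathbb E\sup_{J_D}|\bar A-\bar A(t_*)|\lesssim\sqrt{D/L}$. Dividing by $D$ and summing over $D=1,2,4,\dots$ gives
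$$\sup_{[t_0,t_1]}\frac{|\bar A(t)-\bar A(t_*)|}{1+d(t)}=o_P(1).\tag{8}$$

## B Proof of Lemma 2.3: Loss along the Lasso path

For $B\in\{[N],B_1,\dots,B_k\}$, define
$$\Sigma^B=\frac{X_B^\top X_B}{|B|},\qquad U^B=\frac{X_B^\top\varepsilon_B}{\sqrt{|B|}},\qquad Z^B=\frac{X_B^\top\varepsilon_B}{\|\varepsilon_B\|_2}\sim\mathcal N(0,I_p).$$
Let $\theta^B=\sqrt{|B|}\,\beta^\star$, and let $\Delta^B(t)=\sqrt{|B|}\{\hat\beta_B(t/\sqrt{|B|})-\beta^\star\}$ be the scaled error at level $t$.

By Bernstein's inequality, Chernoff's bound and a union bound, the following hold for all these $B$ with probability tending to one.

- The entries of $\Sigma^B-I$ and of $U^B-Z^B$ are $\tilde O(N^{-1/2})$.
- $\|U^B\|_\infty\le3\sqrt{\log p}$.
- For $x\in\{-1,3\}$, the number of $a$ with $|U_a^B|>t_0+x/t_0$ is of order $M$.

Gaussian concentration and a union bound over at most $p^{2N}$ sets also show that every submatrix of $X$ with at most $2N$ columns has operator norm $O(\sqrt{N\log p})$. We work on this event and drop the superscript $B$.

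**Levels $t\ge t_0$.** The Lasso optimality conditions are equivalent to
$$\theta+\Delta=\eta_t(\theta+Q),\qquad Q=U+(I-\Sigma)\Delta.\tag{9}$$
Following the witness method of Wainwright (2009), solve the Lasso restricted to $\mathcal A=\mathcal S\cup\{a:|U_a|>t_0-1/t_0\}$. This solution satisfies (9) on $\mathcal A$, so
$$\|\Delta\|_\infty\le t+\|U\|_\infty+\tilde O(N^{-1/2})\|\Delta\|_\infty .$$
Thus $\|\Delta\|_\infty=O(t)$ and $\|Q-U\|_\infty=t\,\tilde O(N^{-1/2})$. Off $\mathcal A$ we get $|Q_a|<t$, so (9) holds everywhere and the restricted solution is the Lasso.

For $t\le t_1$, assumption (1) gives $|\theta_a|\ge35\sqrt{\log p}>t+|Q_a|$ on $\mathcal S$. Let $e_a=\operatorname{sign}\beta_a^\star$. Define $F_t(x)_a=x_a-te_a$ on $\mathcal S$ and $F_t(x)_a=\eta_t(x_a)$ off $\mathcal S$. Uniformly in $B$ and $t\in[t_0,t_1]$,
$$\Delta=F_t(Q),\qquad\|Q-U\|_\infty=\tilde O(N^{-1/2}),\qquad\operatorname{supp}\Delta\subseteq\mathcal A,\qquad|\mathcal A|\lesssim M.\tag{10}$$
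For $t>t_1$ and $a\in\mathcal S$, (9) shows that $\Delta_a$ is $-\theta_a$ or $Q_a\pm t$. Hence $\|\Delta\|_2^2\ge100s\log p$.

**Levels $t\le t_0+2/t_0$.** Optimality gives $\|U-\Sigma\Delta\|_\infty\le t$. So $|(\Sigma\Delta)_a|\ge1/t_0$ on $\mathcal A'=\{a:|U_a|>t_0+3/t_0\}$. The block of $\Sigma$ indexed by $\mathcal A'$ has operator norm at most $2$, and $\Delta$ has at most $2N$ nonzero entries. Therefore
$$M/t_0^2\lesssim\|(\Sigma\Delta)_{\mathcal A'}\|_2^2\le2\Delta^\top\Sigma\Delta\lesssim\log p\,\|\Delta\|_2^2 ,$$
which gives
$$\|\Delta^B(t)\|_2^2\gtrsim M/\log^2p\ge N^{8c_0}.\tag{11}$$

**Conclusion.** Write $Z=Z^{[N]}$. By (10), uniformly in $u\in[t_0,t_1]$,
$$\mathrm{Loss}(u/\sqrt N)=\sum_{a\in\mathcal S}Z_a^2-2u\sum_{a\in\mathcal S}e_aZ_a+su^2+\sum_{a\notin\mathcal S}\eta_u(Z_a)^2+o(1).$$
At $u=t_*$ this is $(1+o_P(1))sL$, so the infimum over all penalties is attained in $[t_0,t_1]$.

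We have $\sum_{\mathcal S}e_aZ_a=O_P(\sqrt s)$, and (6) gives $\sqrt s\,|u-t_*|\lesssim L^{-1/2}(1+d(u))$. Together with (8), the loss at $u$ minus the loss at $t_*$ is $d(u)+o_P(1+d(u))$, uniformly. The lemma follows. ∎

## C Proof of Lemma 4.1: Gaussian surrogate for the CV curve

Let $H_j=X_{B'_j}^\top X_{B'_j}/n$, $g_j=X_{B'_j}^\top\varepsilon_{B'_j}/\sqrt n$ and $\Delta_j=\Delta^{B_j}(t)$. Then
$$\mathrm{CV}(t/\sqrt n)=\|\varepsilon\|_2^2+\sum_j\big(\Delta_j^\top H_j\Delta_j-2g_j^\top\Delta_j\big).\tag{12}$$
We can write $g_j=\|\varepsilon_{B'_j}\|_2\,\zeta_j/\sqrt n$, where the $\zeta_j$ are i.i.d. $\mathcal N(0,I_p)$ and independent of $\varepsilon$. Set $G_j=\zeta_j/\sqrt{k-1}$ and $Z=Z^{[N]}$. With probability tending to one, entrywise and for all $j$,
$$H_j=\frac I{k-1}+\tilde O((kN)^{-1/2}),\qquad g_j=\tilde O(k^{-1/2}),\qquad g_j-G_j=\tilde O(N^{-1/2}).$$

We claim that there is a variable $K=\|\varepsilon\|_2^2+O_P(s)$, not depending on $t$, such that with probability tending to one
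$$\sup_{[t_0,t_1]}|\mathrm{CV}(t/\sqrt n)-K-\mathcal C(t)|\le3.\tag{13}$$

**The case $k\le N^{1/4}$.** Define $U_j=\sum_{i\ne j}G_i$ in all coordinates. Since $U^{B_j}=\sum_{i\ne j}g_i$, (10) gives $\Delta_j=F_t(U_j)+\tilde O(kN^{-1/2})$, and both vectors have $O(M)$ nonzero entries.

Replacing $(H_j,g_j,\Delta_j)$ in (12) by $(I/(k-1),G_j,F_t(U_j))$ therefore costs $\tilde O(k^{3/2}N^{-1/2})=o(1)$. After the replacement, the noise variables contribute $\kappa A(t)-2\Xi(t)$. A variable $a\in\mathcal S$ contributes
$$\sum_j\Big\{\frac{(U_{ja}-te_a)^2}{k-1}-2G_{ja}(U_{ja}-te_a)\Big\}=\kappa t^2+\sum_j\Big\{\frac{U_{ja}^2}{k-1}-2G_{ja}U_{ja}\Big\},$$
because $\sum_jU_{ja}=(k-1)\sum_jG_{ja}$. The last sum has bounded absolute mean, since $\sum_jG_{ja}U_{ja}=(\sum_jG_{ja})^2-\sum_jG_{ja}^2$. This proves (13).

**The case $k>N^{1/4}$.** Let $U,\Sigma,Q,\Delta,\mathcal A$ refer to the full sample at level $t$, and let $Q_j$ refer to $B_j$. The identities $U=(U^{B_j}+g_j)/\sqrt\kappa$ and $\Sigma=(\Sigma^{B_j}+H_j)/\kappa$ give
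$$U-U^{B_j}=g_j+\tilde O(1/k),\qquad\Sigma-\Sigma^{B_j}=\tilde O(1/k).$$
By (9),
$$Q-Q_j=U-U^{B_j}+(I-\Sigma)(\Delta-\Delta_j)-(\Sigma-\Sigma^{B_j})\Delta_j .$$
Since $F_t$ is coordinatewise $1$-Lipschitz, $(I-\Sigma)(\Delta-\Delta_j)=\tilde O(N^{-1/2})\|Q-Q_j\|_\infty$. It follows first that $Q-Q_j=\tilde O(k^{-1/2})$, and then that
$$Q-Q_j=g_j+\tilde O(1/k).$$
In particular every $\Delta_j$ is supported in $\mathcal A$, and
$$\Delta_a-\Delta_{ja}=\pi_{ja}\{g_{ja}+\tilde O(1/k)\},$$
where $\pi_{ja}\in[0,1]$ is a difference quotient of $F_t$.

Using $H_j=\tilde O(1/k)$, $\sum_jH_j=\kappa\Sigma$ and $\sum_jg_j=\sqrt\kappa\,U$, the sum in (12) equals
$$\|F_t(Z)\|_2^2-2Z^\top F_t(Z)+2\sum_{a\in\mathcal A}\sum_j\pi_{ja}g_{ja}^2+\tilde O(k^{-1/2}).$$
Given $\varepsilon$, the sum $\sum_jg_{ja}^2$ is a weighted chi-square. Its weights are $\tilde O(1/k)$ and sum to $1+\tilde O(k^{-1/2})$. By Bernstein's inequality it equals $1+\tilde O(k^{-1/2})$ for all $a$.

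On $\mathcal S$ we have $\pi_{ja}=1$. Off $\mathcal S$ we have $\pi_{ja}=\mathbf 1\{|Z_a|>t\}$, unless $|Z_a|$ lies within a deterministic distance $\delta_N=\tilde O(N^{-1/8})$ of $t$. The expected number of pairs of values $|Z_a|\ge t_0-\delta_N$ within $2\delta_N$ of each other is $O(M^2t_0\delta_N)=o(1)$. So, simultaneously for all $t$, at most one index is exceptional.

Each $a\in\mathcal S$ contributes $t^2-Z_a^2+2$, and inserting the factor $\kappa$ in $\mathcal C$ costs $\tilde O(1/k)$. This proves (13).

**The candidate set.** The candidate levels are $N^{-3/2}$-dense. Over that distance $\mathcal C$ changes by at most $3$. Indeed, in the first case it is $\tilde O(\sqrt k)$-Lipschitz. In the second it is $\tilde O(1)$-Lipschitz apart from at most one jump of size $2$.

**Large levels.** At $t=4\sqrt{\log p}$ no noise variable contributes to $\mathcal C$. Hence some candidate has
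$$\mathrm{CV}\le\|\varepsilon\|_2^2+32s\log p+O_P(s).$$
Adding a fold's squared error to the unnormalized Lasso objective cannot increase that fold's error at the minimizer. So $\mathrm{CV}(t/\sqrt n)$ is at least the residual sum of squares of the full-sample fit at level $t/\sqrt\kappa$.

That sum is nondecreasing in the level. By (10), at level $\sqrt{50\log p}$ it equals $\|\varepsilon\|_2^2+50s\log p+O_P(s)$. Thus no $t\ge t_1/2$ is selected. Combining this with (13) and the density of the candidates proves the lemma. ∎

## D Proof of Lemma 4.2: Variance of a comparison

Write $f=f_I$, so that $f'(x)=\mathbf 1\{|x|\in I\}$. Since $U_j$ does not involve $G_j$, each diagonal term of $\mathbb E\{\sum_jG_jf(U_j)\}^2$ equals $\mathbb Ef(U_1)^2/(k-1)$. For $i\ne j$, Gaussian integration by parts in $G_i$ and then in $G_j$ gives
$$\mathbb E[G_iG_jf(U_i)f(U_j)]=(k-1)^{-2}\,\mathbb E[f'(U_i)f'(U_j)].$$
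Summing proves (2).

Let $\Gamma$ be $p'$ times the density of $(|U_1|,|U_2|)$. The correlation of $U_1$ and $U_2$ is $(k-2)/(k-1)\ge0$, so
$$\Gamma(u,v)\asymp p'\sqrt k\,\exp\Big\{-\frac{(k-1)(u+v)^2}{4(2k-3)}-\frac{(k-1)(u-v)^2}4\Big\}.\tag{14}$$
The limiting ratio is $V(t)=1+\Gamma(t,t)/m(t)$, and (3) follows. ∎

For $k>N^{1/4}$, Stein's identity $\mathbb E\{\zeta f(\zeta)-f'(\zeta)\}^2=\mathbb Ef^2+\mathbb Ef'^2$ gives (2) with $\kappa$ replaced by $1$. In that case we set $V(t)=\infty$.

**Lemma D.1 (Fluctuations of comparisons).** Let $I=(t,t']\subseteq[t_0,t_1]$ and $v=\operatorname{Var}\Xi(I)$. Let $\operatorname{osc}_I\Xi$ be the oscillation of $\Xi$ on $[t,t']$.

1. $\mathbb E\operatorname{osc}_I\Xi\lesssim\int_I\sqrt{V(u)m(u)}\,du$.
2. If $k\ge L$, then $\mathbb E(\operatorname{osc}_I\Xi)^4\lesssim m(I)^2+m(I)$.
3. $v\gtrsim m(t)\min\{V(t)h^2,\ th\}$.
4. If $v\to\infty$, then Lyapunov's condition $p'\,\mathbb E\{\xi(t)-\xi(t')\}^6=o(v^3)$ holds.

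*Proof of 1.* For $k\le N^{1/4}$, the process $\Xi$ is absolutely continuous. By (2) and Fatou's lemma, $\mathbb E\,\Xi'(u)^2\le\kappa V(u)m(u)$. Integrate $\mathbb E|\Xi'|$.

*Proof of 2.* For $k\le N^{1/4}$, put $S=\sum_jG_j$. Then
$$\xi(u)=S\eta_u(S)-\sum_jG_j^2\int_0^1\mathbf 1\{|U_j+xG_j|>u\}\,dx .$$
For larger $k$ the same decomposition holds with $S=Z$ and second term $\mathbf 1\{|Z|>u\}$. Both terms are nonincreasing in $u$. We show that the increment $R$ of either term over $I$ satisfies $p'\mathbb ER^q\lesssim m(I)$ for $q=2,4$.

For the first term, $R\le|S|\min\{t'-t,(|S|-t)_+\}$. Since $\operatorname{Var}S=1+O(1/L)$, we have $p'\mathbb P(|S|>t)\lesssim m(t)$. The scaled overshoot $t(|S|-t)$ has exponential tails. Hence $p'\mathbb ER^q\lesssim(th)^qm(t)\lesssim m(I)$.

For the second term, the indicator case is immediate. Otherwise use Jensen's inequality and the bound $\mathbb P(|U_1+x|\in I)\le e^{t_1|x|}\mathbb P(|U_1|\in I)$. Since $t_1^2\lesssim k$,
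$$p'\mathbb ER^q\le m(I)\,\mathbb E\big[(kG_1^2)^qe^{t_1|G_1|}\big]\lesssim m(I).$$

Now center and symmetrize each of the two sums over $a$. Conditionally, we obtain a Rademacher process indexed by a coordinatewise ordered subset of $\prod_a[0,R_a]$. Squared Euclidean distance is superadditive along such a set. Its packing number at scale $\epsilon(\sum_aR_a^2)^{1/2}$ is therefore at most $1+\epsilon^{-2}$. By Dudley's entropy bound, the fourth moment of the supremum is at most a constant times
$$\mathbb E\Big(\sum_aR_a^2\Big)^2\lesssim m(I)^2+m(I).$$

*Proof of 3.* For $k>N^{1/4}$ we have $v\ge m(I)\asymp th\,m(t)$. Otherwise, integrate (14) over $(t,t+h]^2$ and use (4) to get
$$v\gtrsim m(t)h^2+\Gamma(t,t)\,h\min\{h,k^{-1/2}\}.$$
If $h\le k^{-1/2}$, the right side is $m(t)V(t)h^2$. If $h>k^{-1/2}$, then $k>t^2$, so $\Gamma(t,t)\asymp t\sqrt k\,m(t)$ and $v\gtrsim th\,m(t)$.

*Proof of 4.* We use Meyer's inequality (Nualart, 2006, Proposition 1.5.8). For a standard Gaussian vector $\gamma$ and a Lipschitz vector field $\psi$ with $\mathbb E\psi(\gamma)=0$, it states that
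$$\mathbb E\{\gamma^\top\psi(\gamma)-\operatorname{div}\psi(\gamma)\}^6\le C\,\mathbb E\|\nabla\psi(\gamma)\|_F^6,$$
with $C$ independent of the dimension.

For $k>N^{1/4}$, take $\psi=f_I$. This bounds the Lyapunov sum by $Cm(I)\le Cv$.

Otherwise take $\gamma_j=\sqrt{k-1}\,G_j$ and $\psi_j=f_I(U_j)/\sqrt{k-1}$. The divergence vanishes, and $\|\nabla\psi\|_F^2=(k-1)^{-1}\sum_j\mathbf 1\{|U_j|\in I\}$. Expanding the cube and using (2) bounds the Lyapunov sum by $C\{v+m(I)/k^2\}$. This suffices when $k^2\ge m(t)$.

When $k^2<m(t)$, Minkowski's inequality and (4) bound the sum by $Ck^3h^6m(t)$, while $v\gtrsim h^2m(t)$. The ratio to $v^3$ is then $O(m(t)^{-1/2})$. It tends to zero because $m(t)\gtrsim v$. ∎

## E Proof of Theorem 3.1: Regret of the cross-validated Lasso

The rescaled rule refits at level $\hat t$. By Lemma 2.3, it suffices to show that $d(\hat t)$ has exact order $\rho=\rho_k$. By (8), uniformly on $[t_0,t_1]$,
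$$\mathcal C(t)-\mathcal C(t_*)=\kappa d(t)-2\{\Xi(t)-\Xi(t_*)\}+o_P(1+d(t)).\tag{15}$$
Define $\sigma(D)^2=\min\{V_kD,\ L\omega(D)\}$. Considering $s\le L$ and $s>L$ separately shows that $\sigma(\rho)\asymp\rho$. For $x\ge1$ we also have
$$x^{1/4}\sigma(D)\le\sigma(xD)\le x^{1/2}\sigma(D).\tag{16}$$

**A maximal inequality.** We claim that for $D\ge1$,
$$\mathbb E\operatorname{osc}_{J_D}\Xi\lesssim\sigma(D)(1+D/\rho)^{1/4}.\tag{17}$$

Suppose first that $k\le N^{1/4}$. If $k\le\sqrt L$, then $V(t)\asymp1$ by (3). If $k>\sqrt L$, the monotonicity of $e^{t^2/2}\ell(t)$, (7) and $\rho\lesssim sL$ give, on $J_D$,
$$e^{(L-t^2)/2}\lesssim1+D/s\lesssim L(1+D/\rho).$$
Raising this to the power $1/(2k-3)$ gives $V(t)\lesssim V_k(1+D/\rho)^{1/2}$. In both cases, part 1 of Lemma D.1 and (7) bound the left side of (17) by a constant times $\sqrt{V_kD}\,(1+D/\rho)^{1/4}$.

If $k\ge L$, part 2 and (7) bound it by a constant times $\sqrt{L\omega(D)}$. Finally, $V_kD\lesssim L\omega(D)$ when $k<L$, and $L\omega(D)\lesssim V_kD$ when $k>N^{1/4}$. This proves (17) for all $k$.

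**Upper bound.** By Lemma 4.1 and (15), with probability tending to one,
$$d(\hat t)\le4|\Xi(\hat t)-\Xi(t_*)|+22 .$$
By Markov's inequality, (16) and (17), the probability that this holds together with $2^i\rho<d(\hat t)\le2^{i+1}\rho$ is $O(2^{-i/4})$ for $i\ge6$. Summing over large $i$ gives $d(\hat t)=O_P(\rho)$.

**Lower bound.** The claim is trivial when $\rho$ is bounded, so by passing to subsequences assume $\rho\to\infty$. Fix $\delta>0$. Choose $t<t_*$ with $d(t)=D=\delta\rho$, which is possible because $d(t_0)\asymp M/L\gg\rho$. Let $I=(t,t_*]$. By (3), (4) and (6),
$$V(t)\gtrsim V_k,\qquad m(t)\asymp L(s+D),\qquad th\asymp\sqrt{D/(s+D)}.$$
Part 3 of Lemma D.1 now gives
$$\operatorname{Var}\Xi(I)\gtrsim\sigma(\delta\rho)^2.\tag{18}$$
For $\delta\le1$ this is at least of order $\delta\rho^2$. By part 4 and the central limit theorem,
$$\liminf\mathbb P\{\Xi(I)>2\delta\rho\}\ge\tfrac12-O(\sqrt\delta).$$
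On this event, (15) gives $\mathcal C(t)-\mathcal C(t_*)\le-2\delta\rho+o_P(\rho)$.

Now let $\epsilon_N\to0$, and assume without loss of generality that $\epsilon_N\rho\ge1$. By (15)–(17), we have $\mathcal C-\mathcal C(t_*)\ge-o_P(\rho)$ throughout $J_{\epsilon_N\rho}$. Lemma 4.1 therefore gives
$$\liminf\mathbb P\{d(\hat t)>\epsilon_N\rho\}\ge\tfrac12-O(\sqrt\delta).$$
Let $\delta\downarrow0$. ∎

## F Proof of Theorem 3.2: Limit laws for many folds

Here $\kappa\to1$ and $\rho\asymp L+(sL^2)^{1/3}$. Define $t(z)$ by $\ell(t(z))=\ell_*+wz$, and set $\alpha=\sqrt{2Lw}$, with the following choices.

- In case (a), take $w=2L$ and $z\ge0$. Then $\alpha=2L$.
- In case (b), take $w=(32s^2L)^{1/3}$ and $z\in\mathbb R$. Then $\alpha=(16sL^2)^{1/3}$.

In both cases $w\asymp\omega(\rho)$ and $\alpha\asymp\rho$. Uniformly on compact sets of $z$, we have $t(z)^2\sim L$. By (5), $d(t(z))/\alpha$ converges locally uniformly to $z$ in case (a) and to $z^2$ in case (b).

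**Convergence of the noise.** Let $I$ be the interval of levels corresponding to a fixed interval $[z,z']$. Since $dm/d\ell\sim L/2$, we have $m(I)\sim\alpha^2(z'-z)/4$. By (4), the first term of (2) is $o(m(I))$, and
$$kh^2\gtrsim\frac{k\rho}{L(s+\rho)}\asymp\frac k{k_c}\to\infty .$$
Given $|U_1|\in I$, the density of $|U_1|$ is $O(1/h)$, and $|U_2-U_1|=O_P(k^{-1/2})=o_P(h)$. Hence $\mathbb P(|U_2|\in I\mid|U_1|\in I)\to1$, and $\operatorname{Var}\Xi(I)\sim m(I)$.

By polarization and part 4 of Lemma D.1, the finite-dimensional laws of $2\{\Xi(t(z))-\Xi(t_*)\}/\alpha$ converge to those of $\mathbb B$. For tightness, divide a compact range of $z$ into cells of length $\delta$. By part 2, the probability that some cell has oscillation above $\epsilon\alpha$ is $O(\delta/\epsilon^4)+o(1)$.

It follows from (15) that $\{\mathcal C(t(z))-\mathcal C(t_*)\}/\alpha$ converges weakly, uniformly on compact sets. The limit is $z-\mathbb B(z)$ in case (a) and $z^2-\mathbb B(z)$ in case (b).

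**Convergence of the minimizer.** In case (a) we first exclude $\hat t\ge t_*$. Since $m(t_*)\sim sL=o(L^2)$, part 2 and (15) give $\inf_{[t_*,t_1]}\mathcal C-\mathcal C(t_*)\ge-o_P(\alpha)$. The minimum of $z-\mathbb B(z)$ is almost surely negative, so $\mathbb P(\hat t\ge t_*)\to0$.

Define $\hat z$ by $\hat t=t(\hat z)$. It is tight by Appendix E. By Lemma 4.1, it minimizes the rescaled process up to $o_P(1)$. Both limits are continuous and have unique minimizers (Kim and Pollard, 1990, Lemma 2.6). These are the hypotheses of the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2). Thus $\hat z$ converges in law to $T$ or $W$, and Lemma 2.3 gives the stated limits for $\tilde\lambda$.

The standard rule refits at level $\sqrt\kappa\,\hat t$. This changes $\log\ell$ by $O(L/k)$. It therefore changes $z$ by $O_P\{L(s+\rho)/(kw)\}=o_P(1)$, and the same limits hold.

Finally, in case (a), Chebyshev's inequality gives $\#\{a\notin\mathcal S:|Z_a|>t(z)\}/L^2\to z$ in probability. By monotonicity the convergence is locally uniform. It is unaffected by shifting the threshold by $\tilde O(N^{-1/2})$. By (10) and $s=o(L^2)$, the number of selected variables is $L^2\{\hat z+o_P(1)\}$. ∎

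## G Proof of Theorem 3.3: The right number of folds

Let $\hat u=\sqrt\kappa\,\hat t$ and $\hat y=\hat t^2-L$. Then
$$\hat u^2-L=\kappa\hat y+L/(k-1).\tag{19}$$

**Part (a).** By Lemma 2.3, efficiency is equivalent to $d(\hat u)=o_P(L)$. Since $\ell$ is decreasing,
$$d(\hat u)\le d(\hat t)+s\hat t^2/(k-1)=O_P(1+\sqrt{kL}+L/k).$$
This is $o_P(L)$ if $k\to\infty$ and $k=o(L)$.

Otherwise, along a subsequence, either $k$ is bounded or $k\gtrsim L$. If $k$ is bounded, then $\hat y=O_P(1)$ by Theorem 3.1 and (6). Then (19) and (6) give $d(\hat u)\gtrsim L$ with probability tending to one.

If $k\gtrsim L$, then $\rho\asymp L$ and $\hat u^2-\hat t^2=O(1)$. Thus $\ell(\hat u)\asymp\ell(\hat t)$, and (5) gives $d(\hat t)\lesssim1+d(\hat u)$. Efficiency would force $d(\hat t)=o_P(\rho)$, contradicting Appendix E.

**Part (b).** Let $b=s\min\{L/k,L^2/k^2\}$ and $k_*=(s^2L^3)^{1/5}$. We have $L\ll k_*\ll k_c$. When $k\asymp k_*$,
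$$b\asymp\rho=V_k\asymp(sL^4)^{1/5}.$$
If $k/k_*\to0$, then $b$ is of larger order than this and $\rho$ is of smaller order. If $k/k_*\to\infty$, the reverse holds. This identifies the minimizing order of $k$.

Since $\rho=o(s)$, Theorem 3.1 and (6) give $\hat y=O_P(\sqrt{\rho/s})=o_P(1)$. By (19) and (6), $d(\hat u)=O_P(\rho+b)$. For the lower bound, pass to a subsequence of one of three types.

*If $b/\rho\to\infty$,* the second term of (19) dominates. So $d(\hat u)\gtrsim b$ with probability tending to one.

*If $b/\rho\to0$,* the second term is $o(\sqrt{\rho/s})$. The lower bound then follows from Theorem 3.1 and (6).

*If $b\asymp\rho$,* then $k\asymp k_*$ and $\rho=V_k\to\infty$. Put $t_\circ=t_*/\sqrt\kappa$, so that $d(t_\circ)\asymp\rho$. For $\epsilon_N\to0$, the condition $d(\sqrt\kappa\,t)\le\epsilon_N\rho$ confines $t$ to an interval $I_N$ around $t_\circ$ of length $o(\sqrt{\rho/(sL)})$.

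On $I_N$ we have $d\gtrsim\rho$. By part 1 of Lemma D.1, the oscillation of $\Xi$ there is $o_P(\rho)$. By (18) and part 4, $\mathbb P\{\Xi(t_\circ)\le\Xi(t_*)\}\to1/2$. On that event, (15) shows that $\mathcal C-\mathcal C(t_*)\ge c\rho-o_P(\rho)$ throughout $I_N$, for some $c>0$. Hence $\liminf\mathbb P(\hat t\notin I_N)\ge1/2$, and Lemma 2.3 completes the proof. ∎

## H Proof of Proposition 5.1: Smaller penalties

**Part (a).** Fix an added candidate and a fold $j$, and condition on the training set. The fold's term in (12) has the form $R^2-2R\zeta$, where $R^2=\|\Delta_j\|_2^2\,\chi^2_{N/k}/n$.

Take a union bound over the at most $p^4$ pairs of candidates and folds. With probability tending to one, every chi-square is at least $N/(2k)$ and every $|\zeta|$ is at most $4\sqrt{\log p}$. By (11), $R^2\gtrsim N^{8c_0}/k\gg\log p$, so each term is at least $R^2/2$.

Every added candidate thus has $\mathrm{CV}-\|\varepsilon\|_2^2\gtrsim N^{8c_0}$. Appendix C exhibits a candidate in $\Lambda$ for which this quantity is at most $O_P(s\log p)$.

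**Part (b).** Since $t_0^2\le2\log p\le2k$, either rule refits an added candidate at a level of at most $\sqrt\kappa\,t_0\le t_0+2/t_0$. The claim follows from (11) and Lemma 2.3. ∎
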